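\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\newtcbtheorem{Technical}{Technical Discussion}{breakable,enhanced,sharp corners,colback=gray!10}{TD}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{applemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[subsection]
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Few Parameters at a Time:\\ On the price of being an approximately subjective Bayesian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a prior on $p$ parameters $k$-honest if it agrees with the statistician's beliefs about every $k$ of them. We ask what such beliefs commit her to. Suppose that she regards the parameters as independent, that each takes finitely many values, and that each is observed separately. As long as the data carry less than $\frac k2\log(p/k)$ nats of information, all $k$-honest priors give asymptotically the same marginal likelihood and the same low-dimensional posterior probabilities, under every value of the parameter. For symmetric experiments this threshold is sharp, including its constant.

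We then find the best worst-case risk of a $k$-honest Bayesian in two models that have been used to argue against subjective priors. For a linear functional in white noise, it is the minimax rate with the sample size divided by $k\log n$. In the Robins--Ritov sampling problem it is of order $k/n$. Hence, for every fixed $k$, a posterior mean can be uniformly $\sqrt n$-consistent although the prior law of any $k$ units does not depend on the sampling weights at all.
\end{abstract}

\section{Introduction and summary}

A prior on a thousand parameters is never elicited as a whole. A researcher can say what she believes about one parameter, about two, perhaps about ten. The rest is filled in by a convention, usually independence or exchangeability.

Ritov (2025), continuing Ritov, Bickel, Gamst and Kleijn (2014), presents a series of models in which the resulting subjective Bayesian, his S-Bayesian, fails where a frequentist has no difficulty. He grants that other priors would work, but holds that they cannot be even approximately subjective. He also doubts that anyone can have a world view about so many parameters. Together, these two points raise a question. If only a small part of the prior is belief, is the failure caused by the belief or by the convention?

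Let $\pi_0$ be the conventional prior of $\theta=(\theta_1,\theta_2,\dots)$. We call a prior $\pi$ \emph{$k$-honest} if every $k$ of the parameters have the same joint law under $\pi$ as under $\pi_0$. No bet that involves at most $k$ parameters distinguishes the two priors, and neither does any sum of such bets. For a real functional $\psi$ with posterior mean $\hat\psi_\pi$, put
\[
R_k=\inf_{\pi\ k\text{-honest}}\ \sup_\theta\ \E_\theta\bigl(\hat\psi_\pi-\psi(\theta)\bigr)^2 .
\]
Throughout, $k\ge2$ is even. Since $R_k$ is nondecreasing in $k$, this does not affect rates. With $p$ parameters, the governing quantity is
\[
J=\frac k2\log\frac pk .
\]
We obtain three conclusions.
\begin{enumerate}
\item The beliefs determine the inference while the information in the data is below $J$, and in symmetric experiments they stop doing so just above $J$ (Theorem \ref{th:agree}). This is our main result.
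\item Whatever the likelihood, a frequentist guarantee can be transferred to the posterior of a $k$-honest prior. The leading term of the cost is $J$, and it cannot be improved (Theorem \ref{th:price} and Example \ref{ex:mean}).
\item In two of Ritov's examples the order of $R_k$ can be found (Theorems \ref{th:wn} and \ref{th:rr}). For bounded $k$, honesty costs a logarithmic factor in the first and a constant factor in the second.
\end{enumerate}

Priors with specified marginals are an old subject. See Lavine, Wasserman and Wolpert (1991), Kessler, Hoff and Dunson (2015), and, in auction theory, Gravin and Wang (2024). Owhadi, Scovel and Sullivan (2015) show that finitely many prior constraints can leave the posterior arbitrary when the data are precise enough. Giving up part of a prior to control the maximal risk goes back to Hodges and Lehmann (1952). We know of no earlier work that determines how much data the $k$-dimensional marginals can govern, or what keeping them costs in minimax risk.

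The priors we construct depend, through their high-order interactions, on the sample size, the design and the functional. That part of Ritov's criticism stands. What we show is that these priors need not contradict any belief about a few parameters, and we quantify ``a few.''

Section \ref{sec:found} contains the general results and Section \ref{sec:cost} the two examples. The longer arguments are in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{Technical}{What is known about limited independence}{known}
When $\pi_0$ is a product, $k$-honest means $k$-wise independent, and we borrow from the literature on that subject. Peled, Yadin and Yehudayoff (2011) estimate the largest possible atom of a $k$-wise independent law on bits. For fair bits and $k=o(p)$ it is $e^{-(1+o(1))J}$, and the easy half of Theorem \ref{th:agree} is a statistical reading of this fact. Lemma \ref{lem:hide} adapts the duality argument of O'Donnell and Zhao (2018). Lemma \ref{lem:prod} controls a product through elementary symmetric polynomials, as do Gopalan and Yehudayoff (2020).

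The other half of Theorem \ref{th:agree} is closest to results on the smoothing of codes by noise (Debris-Alazard, Ducas, Resch and Tillich, 2023; Pathegama and Barg, 2023). These concern the uniform law on a code, and compare distributions of the data after averaging over the prior. Haramaty, Lee and Viola (2018) allow every $k$-wise independent law but a restricted class of tests. Our statement covers every $k$-wise independent prior, concerns the full likelihood ratio, and holds under each fixed parameter value, including the atypical values at which the S-Bayesian fails. Truncating the likelihood ratio before taking a second moment is a standard device of channel resolvability (Han and Verd\'u, 1993).

We often use the following consequence of the inequality $u^k\le(k/ez)^k(e^{zu}+e^{-zu})$, $z>0$:
\begin{equation}\label{eq:mom}
\E e^{zU}\le e^{vz^2/2}\ \text{ for all real }z\qquad\Longrightarrow\qquad \E U^k\le(kv)^{k/2}.
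\end{equation}
The $k$th moment of a sum depends only on the joint laws of $k$ terms at a time. So a bound of this kind, proved under $\pi_0$, holds under every $k$-honest prior.
\end{Technical}

\section{The mathematics of partial beliefs}\label{sec:found}

\subsection{A second prior can be hidden behind honest marginals}

Mixing $\pi_0$ with a little of another prior $Q$ changes its marginals. The change can be undone exactly by a bounded reweighting of $\pi_0$.

\begin{lemma}\label{lem:hide}
Let $\pi_0=\bigotimes G_i$ and $Q=\bigotimes Q_i$ be products of probability measures. Suppose that $|dQ_i/dG_i-1|\le s$ for $i\le p$, and that $Q_i=G_i$ for any further coordinates. Then there is a function $h$ such that the signed measure $h\pi_0$ has the same $k$-dimensional marginals as $Q$, and
\[
|h|\le\Gamma:=e^{3k/2}\max\{1,\,ps^2/k\}^{k/2}.
\]
In particular, for $0<\gamma\le1$,
\begin{equation}\label{eq:hide}
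\pi=\pi_0+\frac{\gamma}{\Gamma}\,(Q-h\pi_0)
\end{equation}
is a $k$-honest prior, and $(1-\gamma)\pi_0\le\pi-\gamma Q/\Gamma\le(1+\gamma)\pi_0$.
\end{lemma}

\begin{proof}
Let $z$ be uniform on $\{-1,1\}^p$. A multilinear polynomial $F$ of degree at most $k$ satisfies $\|F\|_2\le e^k\|F\|_1$ (O'Donnell, 2014, Theorem 9.22). By the Cauchy--Schwarz inequality for its coefficients,
\[
|F(s,\dots,s)|\le\Bigl(\sum_{j\le k}\frac{(ps^2)^j}{j!}\Bigr)^{1/2}\|F\|_2\le\Gamma\|F\|_1 .
\]
The Hahn--Banach theorem gives $H$ with $|H|\le\Gamma$ and $\E H(z)F(z)=F(s,\dots,s)$ for all such $F$. Put $a_i=(dQ_i/dG_i-1)/s$ and
\begin{equation}\label{eq:h}
h(\theta)=\E\Bigl[H(z)\prod_{i\le p}\bigl(1+z_ia_i(\theta_i)\bigr)\Bigr].
\end{equation}
The product is nonnegative and has mean one over $z$, so $|h|\le\Gamma$. Let $D$ be an event that involves at most $k$ parameters. Since each $a_i$ is centered under $G_i$, the polynomial $F(z)=\int_D\prod(1+z_ia_i)\,d\pi_0$ has degree at most $k$. Hence $\int_Dh\,d\pi_0=F(s,\dots,s)=Q(D)$.
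\end{proof}

\subsection{All $k$-honest Bayesians agree, but only for $J$ nats}\label{sec:agree}

Fix a finite set $\Theta$ and a law $G$ with $G(a)\ge g>0$ for all $a\in\Theta$. Let $\pi_0=G^p$. Given $\theta\in\Theta^p$, the observations $X_i\sim P_{\theta_i}$ are independent. The family $\{P_a\}$ is arbitrary, and both it and $k$ may change with $p$. Write
\[
M=\sum_aG(a)P_a,\qquad \ell_a=\frac{dP_a}{dM},\qquad f(\theta,X)=\prod_i\ell_{\theta_i}(X_i).
\]
The Bayes factor of $\pi$ against $\pi_0$ is $\BF_\pi=\int f(\theta,X)\,\pi(d\theta)$. We measure information by how far the data can be from their prediction, and by how far they move the prior:
\[
A=\max_\theta\KL(P_\theta\,\|\,M^p),\qquad
B=\max_\theta\E_\theta\KL\bigl(\pi_0(\cdot\mid X)\,\|\,\pi_0\bigr).
\]

\begin{theorem}\label{th:agree}
Let $p/k\to\infty$ and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\max(A,B)\le(1-\eps)J$, then $\BF_\pi\to1$ in $P_\theta$-probability, and
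\[
\E_\theta\bigl|\pi(D\mid X)-\pi_0(D\mid X)\bigr|\to0 .
\]
The convergence is uniform over all $\theta\in\Theta^p$, all $k$-honest priors $\pi$, and all events $D$ that involve at most $k/2$ parameters.
\item[(ii)] If $A\ge(1+\eps)J$ and $\theta$ attains the maximum defining $A$, then there is a $k$-honest prior for which $\BF_\pi\to\infty$ and $\pi(\{\theta\}\mid X)\to1$ in $P_\theta$-probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Call the experiment \emph{symmetric} if $G$ is uniform and a group of transformations of the sample space permutes the $P_a$ transitively. Then neither quantity being maximized depends on $\theta$, and $A=B$ is the mutual information between $\theta$ and $X$. The threshold is then sharp, and (ii) applies to every $\theta$. When $B$ exceeds $A$ by a constant factor, the theorem leaves a gap, which we do not close.

\begin{example}\label{ex:two}
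Let $\theta_i=\pm1$ with equal probabilities and $X_i\sim N(\lambda\theta_i,1)$, with $\lambda\to0$. These are the two close points behind Ritov's argument on plug-in estimation. Here $A=B\sim p\lambda^2/2$, so the threshold is
\[
p\lambda^2=k\log(p/k).
\]
Below it, no $k$-honest Bayesian learns anything appreciable about any given sign. Just above it, the user of $\pi_0$ still learns almost nothing, while a colleague who agrees with her about every $k$ signs may become certain, correctly, of all $p$ of them.
\end{example}

\begin{Technical}{Typical parameters have the same threshold}{typical}
In Example \ref{ex:two}, suppose that $\log k=o(\log p)$. There is a $k$-wise independent law $\pi$ on fair signs with at most $2(2p)^{k/2}=e^{(1+o(1))J}$ atoms (Alon, Babai and Itai, 1986). Let $A\ge(1+\eps)J$, and consider the event that $f(\theta,X)>e^{(1+\eps/2)J}$ for some atom $\theta$. By Markov's inequality, its probability tends to zero when the parameter is drawn from $\pi_0$. By the proof of (ii), its probability tends to one when the parameter is drawn from $\pi$. So the two Bayesians make asymptotically singular predictions, and judging each on her own terms would not raise the threshold.
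\end{Technical}

\subsection{A frequentist guarantee costs about $J$ nats}

Now let $\pi_0=\bigotimes G_i$ be any finite or countable product, and let $\{P_\theta\}$ be any model. Divide the range of each of the first $p$ parameters into cells of $G_i$-probability at least $g$. A \emph{box} specifies one cell for each of them. We write $\vartheta$ for a draw from the posterior.

\begin{theorem}\label{th:price}
Let $k\le p$ and $0<\gamma<1$. Suppose that $\KL(P_\theta\|P_{\theta'})\le K$ whenever $\theta$ and $\theta'$ are in the same box. Let $L(\theta,x)$ be measurable and bounded below, with $\E_\theta e^{L(\theta,X)}\le1$ for all $\theta$. Then there is a $k$-honest prior $\pi\ge(1-\gamma)\pi_0$ such that
\[
\sup_\theta\E_\theta\,\E_\pi\bigl[L(\vartheta,X)\mid X\bigr]\le J+k\Bigl(\frac32+\log\frac1g\Bigr)+K+\log\frac1\gamma .
\]
\end{theorem}

Typically $L$ is a scaled squared error of a frequentist estimator, and the theorem keeps the posterior near that estimator. The proof, in Appendix \ref{app:proofs}, starts from Ritov's observation that a Bayesian succeeds on average under her own prior. A fixed point then turns the average into a maximum. M\"uller and Norets (2016) and Duanmu, Roy and Smith (2020) use fixed points in a similar way to obtain coverage.

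\begin{example}\label{ex:mean}
In Example \ref{ex:two}, let $\psi=p^{-1}\sum\theta_i$. Suppose that $p/k\to\infty$ and $p\lambda^2/(2J)\to x\in(0,\infty)$. Then
\[
\liminf R_k\ge1\quad\text{if }x<1,\qquad\qquad\limsup R_k\le1/x\quad\text{if }x>1 .
\]
For $x<1$, Theorem \ref{th:agree} gives $\hat\psi_\pi\to0$ in mean, uniformly in $\pi$, even when $\psi(\theta)=1$. For $x>1$, apply Theorem \ref{th:price} with $g=\gamma=1/2$, $K=0$ and
\[
L(\theta,X)=\tfrac12(1-\eps)\,p\bigl(\bar X-\lambda\psi(\theta)\bigr)^2+\tfrac12\log\eps .
\]
Jensen's inequality gives $p\lambda^2\E_\theta(\hat\psi_\pi-\bar X/\lambda)^2\le(2+o(1))J/(1-\eps)$, whereas $p\lambda^2\E_\theta(\bar X/\lambda-\psi)^2=1$. Now let $\eps\to0$.

Thus a $k$-honest Bayesian begins to improve on the estimator $0$ exactly at the threshold. The term $J$ in Theorem \ref{th:price} cannot be multiplied by a constant smaller than one, since the two bounds would then conflict for some $x<1$.
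\end{example}

\section{What honesty costs in ultra-high dimensions}\label{sec:cost}

\subsection{Weak coordinates cost a logarithm}

Our lower bounds rest on one observation. If the beliefs say that a simple statistic is accurate, then every posterior mean consistent with them follows it, even under a moderate change of the parameter.

\begin{lemma}\label{lem:low}
Suppose that a statistic $T$ satisfies $\E(T-\psi(\theta))^k\le\sigma^k$ when $\theta\sim\pi$ and $X\sim P_\theta$. Let $\theta\mapsto\theta'$ be a measurable map with $\KL(P_{\theta'}\|P_\theta)\le K$. If instead $\theta\sim\pi$ and $X\sim P_{\theta'}$, then for $\Delta>\sigma$,
\[
P\bigl(|\hat\psi_\pi-T|>\Delta\bigr)\le\frac{K+\log2}{k\log(\Delta/\sigma)} .
\]
\end{lemma}

\begin{proof}
By Jensen's and Markov's inequalities, the event has probability at most $(\sigma/\Delta)^k$ under the first marginal law of $X$. By convexity, the divergence of the second marginal law from the first is at most $K$. Now use $\KL(P\|Q)\ge P(D)\log(1/Q(D))-\log2$.
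\end{proof}

\begin{example}\label{ex:wn}
Consider Ritov's white noise model. We observe independent $X_i\sim N(\theta_i,1/n)$, $i\ge1$, and know that $|\theta_i|\le i^{-\nu}$. The target is $\psi=\sum i^{-\xi}\theta_i$, where $\xi<1/2$ and $\nu+\xi>1$. Under $\pi_0$ the $\theta_i$ are independent and uniform on their ranges. The minimax risk is of order $n^{-r}$, where
\[
r=\frac{2\nu+2\xi-2}{2\nu-1}\in(0,1).
\]
\end{example}

\begin{theorem}\label{th:wn}
Fix $0<a<1/(2\nu)$. For large $n$, uniformly in $2\le k\le n^a$,
\[
R_k\asymp\Bigl(\frac{k\log n}{n}\Bigr)^{r}.
\]
\end{theorem}

The proof is in Appendix \ref{app:proofs}. Beliefs about pairs already rule out the minimax rate, however the prior is completed. But the loss becomes a power of $n$ only when $k$ is a power of $n$. At $k=n^{1/(2\nu)}$ the formula reaches, up to a logarithm, the squared bias caused by ignoring all the coordinates whose range is below the noise level.

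\subsection{The sampling weights need not appear in any marginal}

\begin{example}\label{ex:rr}
This is the problem of Robins and Ritov (1997), in the form given by Ritov (2025). The parameters $\theta_1,\dots,\theta_n\in[0,1]$ are unknown, and the weights $w_i\in[w_0,1]$ are known, with $w_0>0$ fixed. The variables $S_i\sim\text{Bernoulli}(w_i)$ and $Y_i\sim\text{Bernoulli}(\theta_i)$ are all independent. We observe $(S_i,S_iY_i)$ and estimate $\psi=n^{-1}\sum\theta_i$.

The conventional prior $\pi_0$ is hierarchical and ignores the weights. It draws a beta law $G$, and then draws the $\theta_i$ independently from $G$. We assume that the hyperprior of the two shape parameters has compact support in $(0,\infty)^2$.
\end{example}

\begin{theorem}\label{th:rr}
Let $2\le k\le n$. With constants depending only on $w_0$ and the hyperprior:
\begin{enumerate}
\item[(i)] $R_k\le Ck/n$ for every choice of the weights.
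\item[(ii)] $R_k\ge ck/n$ if $w_0$ is small enough, $n$ is large and even, and half of the weights equal $w_0$ while the others equal $1$.
\end{enumerate}
\end{theorem}

Ritov argues that a weak prior dependence of $\theta_i$ on $w_i$ cannot rescue the S-Bayesian. His calculation treats the units as conditionally independent. Without that restriction, the law of any hundred units may be entirely free of the weights, and the posterior mean can still be uniformly $\sqrt n$-consistent. The empirical covariance between the $\theta_i$ and the $w_i$ then has the same first hundred moments as under $\pi_0$. For the design in (ii), uniform consistency is possible if and only if $k=o(n)$. The details are in Appendix \ref{app:rr}.

\appendix
\vspace{2ex}
\noindent\textbf{\Large Appendix}

\section{The details of Example \ref{ex:rr}}\label{app:rr}

For part (i) we hide a heavy-tailed prior along a path adapted to the weights. Tilting by $1/w_i$ appears in Ritov et al.\ (2014, Section 2.2). Defining such a path by a differential equation is an idea from targeted estimation (van der Laan and Gruber, 2016).

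\paragraph{The path.} For a beta law $G$, let $G_\eta(du)\propto e^{\eta u}G(du)$. Denote its mean by $m(\eta)$ and its variance by $V(\eta)$, and put $\kappa=V/\{m(1-m)\}\in(0,1]$. We have $m'=V$. Also $|V'|\le V$, since $V'$ is the third central moment. Hence $|\kappa'/\kappa|\le2$.

For $j=0,1,2$, as $\eta\to\infty$,
\[
\int_0^1u^{\beta+j-1}(1-u)^{\alpha-1}e^{-\eta u}\,du\sim\eta^{-\beta-j}\int_0^\infty u^{\beta+j-1}e^{-u}\,du,
\]
uniformly over the support of the hyperprior. Applying this at both ends of $[0,1]$ gives
\[
\kappa(\eta)\ge\frac c{1+|\eta|},\qquad \frac{dG_\eta}{dG}\le C(1+|\eta|)^C .
\]
Also $|dG_\eta/dG-1|\le e^{|\eta|}-1$. Let $\eta_i(t)$ solve
\[
\dot\eta_i=\frac1{w_i\kappa(\eta_i)}-1,\qquad\eta_i(0)=0 .
\]
The solution exists for all real $t$, and $|\eta_i(t)|\le e^{C|t|}-1$. So for some constant $a\ge2$,
\[
\bigl|dG_{\eta_i(t)}/dG-1\bigr|\le s(t):=e^{a|t|}-1 .
\]
Put $Q_{G,t}=\bigotimes_iG_{\eta_i(t)}$.

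\paragraph{The prior.} Let $\tau=\sqrt{k/n}\le1$, and define
\[
\mu(t)=\tau^{-1}\bigl(1+s(t)/\tau\bigr)^{-k-2},\qquad\pi^*=\E_G\int Q_{G,t}\,\mu(t)\,dt,
\]
where $\E_G$ averages over the hyperprior. The function $\log\mu$ is Lipschitz with constant $a(k+2)/\tau$.

Apply Lemma \ref{lem:hide} to $G^n$ and $Q_{G,t}$, with $s(t)$ rounded up to a positive multiple of $\tau$. It gives functions $h_{G,t}$, jointly measurable by \eqref{eq:h}, with $|h_{G,t}|\le e^{3k/2}(1+s(t)/\tau)^k$. Since $\int(1+s(t)/\tau)^k\mu(t)\,dt\le2/a\le1$,
\[
\pi=\pi_0+e^{-3k/2}\,\E_G\int\bigl(Q_{G,t}-h_{G,t}G^n\bigr)\mu(t)\,dt
\]
is a $k$-honest prior, and $0\le\pi-e^{-3k/2}\pi^*\le2\pi_0$.

For $|t|\le1$, the second derivative in $t$ of $\log(dQ_{G,t}/dG^n)$ is bounded in absolute value by $Cn$. By the arithmetic--geometric mean inequality, $Q_{G,t}+Q_{G,-t}\ge e^{-Ck}G^n$ for $|t|\le\tau$. Moreover, $\mu$ is even and $\int_0^\tau\mu\ge e^{-Ck}$. Thus $\pi_0\le e^{Ck}\pi^*$, and
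\begin{equation}\label{eq:comp}
e^{-Ck}\pi^*\le\pi\le e^{Ck}\pi^* .
\end{equation}

\paragraph{The risk.} Consider first the normalized version of $\pi^*$. Write $m_i=m(\eta_i(t))$ and $\kappa_i=\kappa(\eta_i(t))$. Given $G$, $t$ and the data $X$, the $\vartheta_i$ are independent, with means $m_i+S_i\kappa_i(Y_i-m_i)$. Given $G$, the log-likelihood of $t$ satisfies
\[
l'(t)=\sum_iS_i\Bigl(\frac1{w_i}-\kappa_i\Bigr)(Y_i-m_i),\qquad|l''(t)|\le Cn .
\]
The bound holds because $\dot m_i=m_i(1-m_i)(1/w_i-\kappa_i)$ and $|\dot\kappa_i|\le2/w_0$. If $\theta$ is the true parameter, then
\[
\sum_i\bigl(\E[\vartheta_i\mid G,t,X]-\theta_i\bigr)
=\sum_i\Bigl(\frac{S_iY_i}{w_i}-\theta_i\Bigr)-\sum_i\Bigl(\frac{S_i}{w_i}-1\Bigr)m_i-l'(t).
\]
Number the units in order of their weights. By comparison of the differential equations, $m_i$ is monotone in $i$ for each $(G,t)$. Summation by parts shows that the first two sums contribute, in absolute value, at most
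\[
W=\Bigl|\sum_i\Bigl(\frac{S_iY_i}{w_i}-\theta_i\Bigr)\Bigr|+2\max_j\Bigl|\sum_{i\le j}\Bigl(\frac{S_i}{w_i}-1\Bigr)\Bigr| .
\]
This does not depend on $(G,t)$, and $\E_\theta W^2\le Cn$ by Doob's inequality.

Let $z=\pm\tau$. Taylor's formula and the Lipschitz property of $\log\mu$ give
\[
\E\bigl[e^{-zl'(t)}\mid G,X\bigr]\le e^{Cn\tau^2}\,\frac{\int e^{l(t-z)}\mu(t)\,dt}{\int e^{l(t)}\mu(t)\,dt}\le e^{Ck}.
\]
With Hoeffding's lemma for the $\vartheta_i$, it follows that
\[
\E_{\pi^*}\bigl[e^{z\sum(\vartheta_i-\theta_i)}\mid X\bigr]\le e^{Ck+\tau W}.
\]
By \eqref{eq:comp}, the same holds for $\pi$ with a larger $C$. Jensen's inequality, applied for both signs of $z$, gives $n|\hat\psi_\pi-\psi(\theta)|\le C\sqrt{kn}+W$. This proves (i).

\paragraph{The lower bound.} Let $\pi$ be any $k$-honest prior, and let $T$ be the mean of the $Y_i$ with $w_i=1$. Under $\pi_0$ and given $G$, $T-\psi$ is a sum of $n$ independent centered terms bounded by $3/n$. By \eqref{eq:mom}, its $k$th moment is at most $\sigma^k$, where $\sigma=3\sqrt{k/n}$. The same is therefore true under $\pi$.

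Let $U=n^{-1}\sum_{w_i=w_0}\theta_i(1-\theta_i)\le1/8$. Its prior mean, say $2b$, is positive and depends only on the hyperprior. Hence $\pi(U\ge b)\ge8b$. Put $\Delta=e^{2/b}\sigma$ and $\delta=3\Delta/b$. Since $R_k$ is monotone, it suffices to treat $k\le cn$, so we may assume that $\delta\le1$.

Define $\theta_i'=\theta_i+\delta\theta_i(1-\theta_i)$ if $w_i=w_0$, and $\theta'_i=\theta_i$ otherwise. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives $\KL(P_{\theta'}\|P_\theta)\le nw_0\delta^2/8$. This is at most $k$ when $w_0$ is small enough.

Draw $\theta\sim\pi$ and $X\sim P_{\theta'}$. Lemma \ref{lem:low} gives $P(|\hat\psi_\pi-T|>\Delta)\le b$. The joint law of $(\theta,T)$ is unchanged, so $P(|T-\psi(\theta)|>\Delta)\le e^{-2k/b}\le b$. Finally, $\psi(\theta')=\psi(\theta)+\delta U$. Therefore $\psi(\theta')-\hat\psi_\pi\ge\Delta$ with probability at least $6b$, and $R_k\ge6b\Delta^2$. This proves (ii). \qed

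\section{Proofs}\label{app:proofs}

We begin with a lemma on products of variables with limited independence.

\begin{applemma}\label{lem:prod}
Let $k=2d$, $0<\delta\le1/2$, $\rho\le1$ and $p\rho^2\le\delta^2d$. Consider at most $p$ random variables $v_i$ with $|v_i|\le\rho$. Suppose that they are centered and $k$-wise independent under a law $P$, and centered and $d$-wise independent under a law $P'\le bP$. Put
\[
N=\Bigl\{\Bigl|\sum v_i\Bigr|\le\delta d\Bigr\},\qquad q=b\Bigl(\frac{kp\rho^2}{\delta^2d^2}\Bigr)^{d}.
\]
Then $P'(N^c)\le q$, $\prod(1+v_i)\le e^d$ on $N$, and
\[
\Bigl|\E'\Bigl[\prod(1+v_i);N\Bigr]-1\Bigr|\le2e^{2d}\bigl(\delta^{d+1}+q\bigr).
\]
\end{applemma}

\begin{proof}
Let $T=\max\{1,|\sum v_i|/(\delta d)\}$. By \eqref{eq:mom}, $P'(N^c)\le\E'[T^k;N^c]\le q$. The second assertion follows from $1+v\le e^v$.

Write $\prod(1+zv_i)=\sum_je_jz^j$. For complex $u$ we have $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$. So on the circle $|z|=1/(\delta T)$,
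\[
\Bigl|\prod(1+zv_i)\Bigr|\le\exp\Bigl(|z|\,\Bigl|\sum v_i\Bigr|+\tfrac12|z|^2p\rho^2\Bigr)\le e^{2d}.
\]
Cauchy's estimate gives $|e_j|\le e^{2d}(\delta T)^j$. Hence $|\sum_{j>d}e_j|\le2e^{2d}\delta^{d+1}$ on $N$, and $|\sum_{j\le d}e_j|\le2e^{2d}T^k$ everywhere. Since $\E'\sum_{j\le d}e_j=1$, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:agree}]
We have $0\le\ell_a\le1/g$ and $\sum_aG(a)\ell_a=1$. Also
\[
A=p\max_a\E_M\ell_a\log\ell_a,\qquad B=p\max_a\E_a\sum_bG(b)\,\ell_b\log\ell_b .
\]
Let $u_a=\ell_a-1$ and $\chi=\max_a\E_Mu_a^2$. On $[0,1/g]$ we have $x\log x-x+1\ge g(x-1)^2/2$, so $p\chi\le2A/g$. We also use the inequality $x\log^2x\le(x-1)^2$.

\emph{Part (ii).} Use \eqref{eq:hide} with $Q$ the point mass at $\theta$, $s=1/g$ and $\gamma=1$. Then $\log\Gamma=(1+o(1))J$. Both $\BF_\pi$ and the posterior odds of $\{\theta\}$ are at least $f(\theta,X)/(2\Gamma)$. Under $P_\theta$, $\log f(\theta,X)$ has mean $A$ and variance at most $p\chi\le2A/g$. By Chebyshev's inequality, $f(\theta,X)/\Gamma\to\infty$ in probability.

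\emph{Part (i).} Denote the true parameter by $\theta^0$, and expectation under it by $\E^0$. Let $d=k/2$, and let $\pi$ be $k$-honest. We prove the following claim, with all bounds uniform.
\begin{quote}
Let $I\subseteq\{1,\dots,p\}$. Let $\pi'$ be a $d$-honest law of $\theta_I$ that is bounded by $2g^{-d}$ times the law of $\theta_I$ under $\pi$. Then $Z=\int\prod_{i\in I}\ell_{\theta_i}(X_i)\,d\pi'\to1$ in probability.
\end{quote}
In Steps 1 to 3 all products, including $f$, are over $I$.

\emph{Step 1: the size of the likelihood ratio.} For $0\le s\le1$ and $0\le x\le1/g$, Taylor's formula gives
\[
x^{1+s}\le x+sx\log x+s^2(x-1)^2/(2g).
\]
Since $p\chi\le CJ$ and $\E_au_b^2\le\chi/g$, we get
\[
\E^0f(\theta^0,X)^s\le e^{sA+Cs^2J},\qquad\int\E^0f(\theta,X)^{1+s}\,\pi_0(d\theta)\le e^{sB+Cs^2J}.
\]
Put $L=(1-\eps/2)J$. Fix $s>0$, depending only on $g$ and $\eps$, so small that both bounds are at most $e^{sL-s\eps J/4}$.

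\emph{Step 2: three typical sets.} Define
\[
v_i^{(1)}=\E^0\ell_{\theta_i}(X_i)-1,\qquad
v_i^{(2)}=\frac{\E^0\ell_{\theta_i}(X_i)^{1+s}}{\sum_bG(b)\,\E^0\ell_b(X_i)^{1+s}}-1,
\]
\[
v_i^{(3)}=\E^0\ell_{\theta_i}(X_i)\ell_{\theta_i'}(X_i)-1 .
\]
The first two are functions of $\theta_i$, centered under $G$. The third is a function of $(\theta_i,\theta_i')$, centered under $G\times G$. Now $\E_a\ell_b-1=\E_Mu_au_b$, and
\[
\E_a\ell_b\ell_c-1=\E_M(u_au_b+u_au_c+u_bu_c+u_au_bu_c).
\]
Moreover, $\E_a\ell_b^{1+s}$ lies between $(\E_a\ell_b)^{1+s}$ and $(\E_a\ell_b^2)^{(1+s)/2}$. So all the $v_i^{(j)}$ are bounded in absolute value by $\rho=CJ/p\to0$.

Let $\Lambda=\log(p/k)$, so that $J=d\Lambda$, and take $\delta=1/\Lambda$. Then $p\rho^2\le Cd\Lambda^2e^{-\Lambda}$, which is eventually below $\delta^2d$. Apply Lemma \ref{lem:prod} with $b=4g^{-k}$: under $\pi'$ for the first two families, and under $\pi'\times\pi'$ for the third. The pairs $(\theta_i,\theta_i')$ are $k$-wise independent under $\pi\times\pi$ and $d$-wise independent under $\pi'\times\pi'$, as required. We obtain sets $N_1,N_2,N_3$ whose complements have probability at most
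\[
q\le(C\Lambda^4e^{-\Lambda})^d=e^{-(1-o(1))J}.
\]
In particular $qe^{L+2d}\to0$. Since also $e^{2d}\delta^{d+1}\to0$,
\begin{equation}\label{eq:one}
\E'\Bigl[\prod_i\bigl(1+v_i^{(j)}\bigr);N_j\Bigr]\to1,\qquad j=1,3 .
\end{equation}

\emph{Step 3: a truncated second moment.} Let $N=N_1\cap N_2$, and write $Z=Z_1+Z_2+Z_3$, where
\[
Z_1=\int_{N^c}f\,d\pi',\qquad Z_2=\int_Nf\,\mathbf 1\{f>e^L\}\,d\pi',\qquad Z_3=\int_Nf\,\mathbf 1\{f\le e^L\}\,d\pi' .
\]
By Step 1, $f(\theta^0,X)\le e^L$ with probability tending to one. Changing the law of each $X_i$ to $M$ gives
\[
\E^0\bigl[Z_1;\,f(\theta^0,X)\le e^L\bigr]\le e^L\pi'(N^c)\le2qe^L\to0 .
\]
So $Z_1\to0$ in probability. On $N_2$, $\E^0f(\theta,X)^{1+s}$ is at most $e^d$ times its average under $\pi_0$. Hence Step 1 gives
\[
\E^0Z_2\le e^{-sL}\max_{\theta\in N_2}\E^0f(\theta,X)^{1+s}\le e^{d-s\eps J/4}\to0 .
\]
Next, $\E^0f(\theta,X)=\prod(1+v_i^{(1)})$, which is at most $e^d$ on $N_1$. Replacing $N_1$ by $N$ in \eqref{eq:one} therefore changes the left side by at most $qe^d$. It follows that $\E^0(Z_2+Z_3)\to1$, and so $\E^0Z_3\to1$.

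Finally, write $Z_3^2$ as an integral over $(\theta,\theta')$. On $N_3$, drop all other restrictions. Off $N_3$, bound one factor by $e^L$ and the expectation of the other by $e^d$. This gives
\[
\E^0Z_3^2\le\E'\Bigl[\prod_i\bigl(1+v_i^{(3)}\bigr);N_3\Bigr]+qe^{L+d}\to1 .
\]
Thus $Z_3\to1$ in mean square, and the claim is proved. Taking $I=\{1,\dots,p\}$ and $\pi'=\pi$ gives $\BF_\pi\to1$.

\emph{Step 4: posterior probabilities.} Let $D$ depend only on $\theta_S$, where $|S|\le d$. Fix $X_S$, and put
\[
\phi(\theta_S)=(1+\mathbf 1_D)\prod_{i\in S}\ell_{\theta_i}(X_i)\le2g^{-d}.
\]
By honesty, $\int\phi\,d\pi=\int\phi\,d\pi_0=1+\pi_0(D\mid X)\ge1$. Let $I$ be the complement of $S$, and let $\pi'$ be the law of $\theta_I$ under $\phi\pi/\int\phi\,d\pi$. Since $|S|+d\le k$, this law is $d$-honest. The claim applies conditionally on $X_S$, and gives
\[
\BF_\pi\,\bigl(1+\pi(D\mid X)\bigr)=\bigl(1+\pi_0(D\mid X)\bigr)Z,\qquad Z\to1 .
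\]
The difference of the two posterior probabilities therefore tends to zero in probability. It is bounded, so it also tends to zero in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:price}]
For each of the finitely many boxes $b$, let $Q_b=\pi_0(\cdot\mid b)$. Let $\pi_b$ be the prior \eqref{eq:hide} built from $Q_b$ with $s=1/g$, so that $\log\Gamma=J+k(3/2+\log(1/g))$. For a probability vector $\omega$, the prior $\pi_\omega=\sum\omega_b\pi_b$ is $k$-honest, and
\[
\pi_\omega\ge(1-\gamma)\pi_0+\frac\gamma\Gamma\sum_b\omega_bQ_b .
\]
Put
\[
r_b(\omega)=\int\E_\theta\,\E_{\pi_\omega}\bigl[e^{L(\vartheta,X)}\mid X\bigr]\,Q_b(d\theta).
\]
The density $d\pi_\omega/d\pi_0$ is affine in $\omega$, and is bounded above and away from zero. So $r_b$ is continuous, by dominated convergence. Under $\pi_\omega$, the pairs $(\theta,X)$ and $(\vartheta,X)$ have the same law. Therefore
\begin{equation}\label{eq:avg}
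\sum_b\omega_br_b(\omega)\le\frac\Gamma\gamma\int\E_\theta e^{L(\theta,X)}\,\pi_\omega(d\theta)\le\frac\Gamma\gamma .
\end{equation}

Let $x_b(\omega)=(r_b(\omega)-\Gamma/\gamma)_+$. By Brouwer's theorem, the map $\omega\mapsto(\omega+x)/(1+\sum x_b)$ has a fixed point. If $\sum x_b>0$ there, then $\omega$ is proportional to $x$, which contradicts \eqref{eq:avg}. Hence $r_b(\omega)\le\Gamma/\gamma$ for every $b$.

Take $\pi=\pi_\omega$ and $U=\log\E_\pi[e^{L}\mid X]\ge\E_\pi[L\mid X]$. For $\theta\in b$, convexity gives $\KL\bigl(P_\theta\,\|\int P_{\theta'}Q_b(d\theta')\bigr)\le K$. The variational inequality for the divergence then gives $\E_\theta U\le K+\log r_b(\omega)\le K+\log(\Gamma/\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:wn}]
Let $T_m=\sum_{i\le m}i^{-\xi}X_i$. Its variance is $v_m\asymp m^{1-2\xi}/n$, and its maximal bias is $b_m=\sum_{i>m}i^{-\nu-\xi}\asymp m^{1-\nu-\xi}$.

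\emph{Upper bound.} Take $p=\lceil n^{1/(2\nu-1)}\rceil\ge k$, and divide the range of each of the first $p$ parameters into $n$ equal cells. Within a box,
\[
\KL(P_\theta\|P_{\theta'})\le\frac2n\sum_{i\le p}i^{-2\nu}+2n\sum_{i>p}i^{-2\nu}\le C .
\]
Apply Theorem \ref{th:price} with $\gamma=1/2$ and $L=(T_m-\E_\theta T_m)^2/(4v_m)-\frac12\log2$. Its bound is at most $Ck\log n$. By Jensen's inequality, $\E_\theta(\hat\psi_\pi-T_m)^2\le C(b_m^2+v_mk\log n)$. A bound of the same form follows for the risk of $\hat\psi_\pi$. Now choose $m\asymp\{n/(k\log n)\}^{1/(2\nu-1)}$.

\emph{Lower bound.} Let $\pi$ be $k$-honest and $m_0=\lceil n^{1/(2\nu)}\rceil$. Under $\pi_0$, the error $T_{m_0}-\psi$ satisfies the hypothesis of \eqref{eq:mom} with
\[
v=v_{m_0}+\sum_{i>m_0}i^{-2\nu-2\xi}\asymp m_0^{-1}(m_0/n)^r .
\]
The series for $\psi$ converges absolutely and uniformly, so the $k$th moment is the same under $\pi$. It is at most $\sigma^k$, where $\sigma^2=kv$.

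Let $m=\lceil\{n/(\eps k\log n)\}^{1/(2\nu-1)}\rceil$, where $\eps$ is a small constant. For large $n$ we have $m>m_0$. Put $\theta_i'=i^{-\nu}$ for $i>m$, and $\theta_i'=\theta_i$ otherwise. Then
\[
\KL(P_{\theta'}\|P_\theta)\le C\eps k\log n,\qquad\frac{b_m^2}{\sigma^2}\ge c\,(\eps\log n)^r\Bigl(\frac{m_0}k\Bigr)^{1-r}.
\]
Since $k\le n^a$, for large $n$ we have $\log(b_m/2\sigma)\ge c_0\log n$, where $c_0>0$ does not depend on $\eps$.

Draw $\theta\sim\pi$ and $X\sim P_{\theta'}$. If $\eps$ is small enough, Lemma \ref{lem:low} shows that $|\hat\psi_\pi-T_{m_0}|\le b_m/2$ with probability at least $1/2$. By pairwise independence, $\psi(\theta')-T_{m_0}$ has mean $b_m$ and variance at most $v=o(b_m^2)$. So $\psi(\theta')-\hat\psi_\pi\ge b_m/4$ with probability at least $1/4$. Hence $R_k\ge b_m^2/64\ge c\,(k\log n/n)^r$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

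Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7.

Debris-Alazard, T., Ducas, L., Resch, N. and Tillich, J.-P. (2023). Smoothing codes and lattices: systematic study and new bounds. \emph{IEEE Transactions on Information Theory}, 69.

Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory of Computing}, 16.

Gravin, N. and Wang, Z. (2024). On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547.

Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39.

Haramaty, E., Lee, C. H. and Viola, E. (2018). Bounded independence plus noise fools products. \emph{SIAM Journal on Computing}, 47.

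Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics}, 23.

Kessler, D. C., Hoff, P. D. and Dunson, D. B. (2015). Marginally specified priors for non-parametric Bayesian estimation. \emph{Journal of the Royal Statistical Society B}, 77.

Lavine, M., Wasserman, L. and Wolpert, R. L. (1991). Bayesian inference with specified prior marginals. \emph{Journal of the American Statistical Association}, 86.

M\"uller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{Journal of the American Statistical Association}, 111.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. \emph{Proceedings of APPROX/RANDOM}.

Owhadi, H., Scovel, C. and Sullivan, T. (2015). Brittleness of Bayesian inference under finite information in a continuous world. \emph{Electronic Journal of Statistics}, 9.

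Pathegama, M. and Barg, A. (2023). Smoothing of binary codes, uniform distributions, and applications. \emph{Entropy}, 25.

Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures and Algorithms}, 38.

Ritov, Y. (2025). From Thomas Bayes to Big Data: On the feasibility of being a subjective Bayesian. arXiv:2508.01642.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? \emph{Statistical Science}, 29.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16.

van der Laan, M. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{International Journal of Biostatistics}, 12.
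\par}

\end{document}
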